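# Efficient inference for heavy-tailed data with Gaussian tail dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study random vectors with Pareto-type margins whose copula is asymptotically Gaussian in the joint upper tail. For an exactly Gaussian copula, Das (2023) proved asymptotic normality of tail-based estimators in dimension two and for a restricted range of correlations. We show that the hypotheses of that theorem limit its rate to $\log n$ when the correlation is non-zero. We give a correlation estimator that uses $k$ joint exceedances and converges at rate $\sqrt k\log(n/k)$, where $k$ may grow polynomially. Together with the Hill estimators, it is asymptotically normal with diagonal covariance, in every dimension and for every positive definite correlation matrix. The whole vector of estimators is locally asymptotically minimax. A data-driven version attains the optimal adaptive rate, and is fully efficient when the copula is exactly Gaussian.

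## 1. Introduction

Insurance losses, network degrees and traffic measurements often have power-law tails whose indices differ between variables. Das [4] proposed joining such margins by a Gaussian copula and estimating all parameters from the largest observations. There, a correlation $\rho$ is recovered from Hill estimates of the tail indices of $X^1$, $X^2$ and $\min(X^1,X^2)$. The main inferential result [4, Theorem 4.3 and Corollary 4.4] is the asymptotic normality of these estimators.

That result has three limitations. It is bivariate, and the covariance in higher dimensions is left open. It requires $\rho<\min(\sqrt{\alpha_1/\alpha_2},\sqrt{\alpha_2/\alpha_1})$, where $\alpha_1,\alpha_2$ are the marginal tail indices. Finally, its second order condition on the minimum allows only a logarithmic rate (Proposition 4.2 below). In this article we remove all three limitations, in a larger model, and prove that the resulting estimators are optimal.

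For $\boldsymbol X=(X^1,\dots,X^d)$ with continuous margins $F_j$, put $V^j=\overline F_j(X^j)$, where $\overline F_j=1-F_j$. For $S\subseteq\mathbb I=\{1,\dots,d\}$, the survival copula of the subvector indexed by $S$ is $\widehat C_S(\boldsymbol s)=\mathbb P(V^j\le s_j,\ j\in S)$. The Gaussian copula with correlation matrix $\Sigma=(\rho_{jl})$ is denoted by $C_\Sigma$. It is its own survival copula.

### 1.1. The model

**Definition 1.1.** Let $\Sigma$ be a positive definite correlation matrix and $\boldsymbol\alpha,\boldsymbol\theta\in(0,\infty)^d$. We say that $\boldsymbol X$ has *Pareto-type margins and a Gaussian tail*, and write $\boldsymbol X\in\text{P-GT}(\boldsymbol\alpha,\boldsymbol\theta,\Sigma)$, if:

(i) each $F_j$ is continuous and $\overline F_j(t)\sim\theta_jt^{-\alpha_j}$ as $t\to\infty$;

(ii) for every $S$ with $|S|\ge2$, $\widehat C_S(\boldsymbol s)/C_{\Sigma_S}(\boldsymbol s)\to1$ as $\max_j s_j\downarrow0$.

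The model P-GC of [4] is the case $\widehat C_{\mathbb I}=C_\Sigma$. Let $D_r(s)$ be the bivariate Gaussian copula with correlation $r$ evaluated at $(s,s)$, and let $D_{jl}(s)=\widehat C_{\{j,l\}}(s,s)$. We measure the departure from Gaussian dependence by
$$
b_{jl}(v)=\sup\Big\{\Big|\log\frac{D_{jl}(s)}{D_{\rho_{jl}}(s)}\Big|:\ 0<s\le1,\ D_{jl}(s)\le v\Big\}.
$$
Thus $b_{jl}(v)\to0$ as $v\downarrow0$ in P-GT, and $b_{jl}\equiv0$ in P-GC.

**Remark 1.2.** Estimators based on the whole sample can fail in P-GT. Let $(V^1,V^2)$ follow a Gaussian copula, and replace $V^2$ by $V^1$ whenever both lie in $(1/4,3/4)$. The margins and the joint tail do not change, but the correlation of the normal scores strictly increases.

### 1.2. Motivation and related literature

When the entire copula is Gaussian, the normal scores rank correlation is $\sqrt n$-consistent and semiparametrically efficient (Klaassen and Wellner [12]; see also [19]). The reason to use only large observations is that the model may hold only in the tail. This view goes back to the Gaussian tail model of Bortot, Coles and Tawn [1]. Joint tail probabilities under a Gaussian copula are computed in [4, 5].

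In the tail, $(1+\rho)/2$ is the coefficient of tail dependence of Ledford and Tawn [14]. Rank-based limit theory for this coefficient is due to Draisma et al. [6] and Lalancette, Engelke and Volgushev [13]. These methods replace the joint tail by its homogeneous limit. For a Gaussian copula with $\rho\ne0$ the error of that replacement decays only logarithmically.

We invert the exact Gaussian diagonal instead. The estimator is Pearson's tetrachoric correlation [17] at a random extreme threshold, and can be viewed as a bias-free version of the statistic $\bar\chi(u)$ of [3]. Estimation of latent correlations at bounded thresholds is treated in [8]. Choosing the threshold through the number of joint exceedances appears in [13, Remark 1], and the negligible effect of ranking under asymptotic independence is known from [6, 13]. Our lower bounds splice distributions in the tail, as Hall and Welsh [10] and Drees [7] did for a single tail index. The iterated logarithm in Theorem 5.2, and the idea of placing alternatives at many scales, follow Carpentier and Kim [2].

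Our contributions are the following.

(i) We prove joint asymptotic normality for all $d$ and all positive definite $\Sigma$, with rate $\sqrt k\log(n/k)$ for the correlations (Theorem 4.1).

(ii) We prove a matching lower bound, with exact constant, for $(\boldsymbol\alpha,\Sigma)$ jointly (Theorem 5.1).

(iii) We find the minimax rate for $\rho$. We also construct one estimator that agrees with the efficient estimator of [12] in P-GC and is adaptively rate-optimal in the larger model (Theorem 5.2).

Section 2 contains the tail estimates and Section 3 defines the estimators. Sections 4 and 5 treat asymptotic normality and optimality, and Section 6 concludes. Longer proofs are in Appendices A and B.

### 1.3. Notations

| Symbol | Meaning |
|---|---|
| $\varphi,\ \overline\Phi$ | standard normal density and survival function |
| $\varphi_\Sigma,\ \varphi_r$ | centred normal density with correlation matrix $\Sigma$, or with correlation $r$ |
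| $p_\Sigma$ | density of $C_\Sigma$ |
| $\mathcal S$ | the subsets of $\mathbb I$ of size one or two, written $j$ and $jl$ |
| $\mathcal A_S(s)$ | the event $\{V^j\le s,\ j\in S\}$ |
| $U^S$ | the uniform variables $U^j=V^j$ and $U^{jl}=D_{jl}(\max(V^j,V^l))$ |
| $U_{m:n},\ X_{(m)}$ | $m$-th smallest and $m$-th largest sample values |
| $\varepsilon_L,\ k^+$ | $(\log L)/L$ and $k+k^{2/3}$ |
| $c,\ K$ | small and large positive constants that may change between lines |

A sequence $k=k(n)$ of integers is *intermediate* if $k\to\infty$ and $k/n\to0$.

## 2. Probability of extreme tail sets

We first describe how the Gaussian diagonal responds to a change of correlation.

**Lemma 2.1.** *Fix $\rho^*<1$ and put $u=\overline\Phi^{-1}(s)$. The following hold uniformly in $|r|,|\rho|\le\rho^*$.*

*(i) As $s\downarrow0$,*
$$
D_r(s)=(1+O(u^{-2}))\frac{(1+r)^2}{u^2}\varphi_r(u,u),\qquad
\partial_r\log D_r(s)=(1+O(u^{-2}))\frac{u^2}{(1+r)^2}.
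$$
*In particular, $-\log D_r(s)=u^2/(1+r)+O(\log u)$, and $D_r(s)\le s^{1+c}$ for small $s$.*

*(ii) For $s\in(0,1)$, we have $0\le s\,\partial_s\log D_r(s)\le K$ and $0<\partial_r\log D_r(s)\le K(1+u_+^2)$.*

*(iii) If $L\to\infty$, $\log D_\rho(s)=-L+O(1)$ and $y=O(1)$, then*
$$
\log\frac{D_{\rho+y(1+\rho)/L}(s)}{D_\rho(s)}=y\,(1+O(\varepsilon_L)).
$$

*Proof.* Plackett's identity [18] gives
$$
\partial_rD_r(s)=\varphi_r(u,u)=\frac{e^{-u^2/(1+r)}}{2\pi\sqrt{1-r^2}}.
$$
Conditioning on the smaller normal coordinate gives $D_r(s)=2\int_u^\infty\varphi(z)\overline\Phi(az)\,dz$, where $a^2=(1-r)/(1+r)$. Apply Mills' ratio $\overline\Phi(x)=(1+O(x^{-2}))\varphi(x)/x$ and integrate by parts to obtain (i).

Next, $s\,\partial_sD_r(s)=2\overline\Phi(u)\overline\Phi(au)\sim2D_r(s)/(1+r)$. With (i), this proves (ii) for small $s$. For the remaining $s$, $D_r(s)$ is bounded below and both of its partial derivatives are bounded.

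In (iii), part (i) gives $u^2=(1+\rho)L+O(\log L)$. Integrate $\partial_r\log D_r(s)$ over $r$, using (i) with $(1+\rho^*)/2$ in place of $\rho^*$. ∎

The next lemma is the reason for the diagonal covariance in Theorem 4.1.

**Lemma 2.2.** *Let $\boldsymbol X\in$ P-GT, let $S\ne T$ belong to $\mathcal S$, and let $s,t\downarrow0$. Write $\mathcal A=\mathcal A_S(s)$ and $\mathcal A'=\mathcal A_T(t)$.*

*(i) If $-\log\mathbb P(\mathcal A)\sim-\log\mathbb P(\mathcal A')\sim L$, then eventually $\mathbb P(\mathcal A\cap\mathcal A')\le e^{-(1+c)L}$, with $c=c(\Sigma)>0$.*

*(ii) In all cases, $\mathbb P(\mathcal A\cap\mathcal A')=o\big(\sqrt{\mathbb P(\mathcal A)\mathbb P(\mathcal A')}\big)$.*

*Proof.* (i) By Definition 1.1(ii) we may take $V^j=\overline\Phi(Z_j)$ with $\boldsymbol Z\sim\mathcal N(0,\Sigma)$. Let $Y_S$ be the sum $\sum_{j\in S}Z_j$ scaled to unit variance. By Mills' ratio and Lemma 2.1(i), $\mathcal A\subseteq\{Y_S\ge y_S\}$ for some $y_S\sim\sqrt{2L}$, and likewise for $\mathcal A'$. Since $\Sigma$ is positive definite, $\kappa=\operatorname{corr}(Y_S,Y_T)\in(-1,1)$. Hence
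$$
\mathbb P(\mathcal A\cap\mathcal A')\le\mathbb P(Y_S+Y_T\ge y_S+y_T)\le\exp\{-(2+o(1))L/(1+\kappa)\}.
$$

(ii) Pass to a subsequence along which $\mathbb P(\mathcal A)/\mathbb P(\mathcal A')$ converges in $[0,\infty]$. If the limit is $0$ or $\infty$, bound the intersection by the smaller probability. Otherwise use (i). ∎

## 3. Parameter estimation

Let $\boldsymbol X_1,\dots,\boldsymbol X_n$ be i.i.d. in P-GT. For the tail indices we keep the estimator of Hill [11],
$$
\hat\alpha_j^{-1}=\frac1{k_j}\sum_{i=1}^{k_j}\log\frac{X^j_{(i)}}{X^j_{(k_j+1)}}.
$$
Let $R_i^j=\#\{m:X_m^j\ge X_i^j\}$ be the rank from the top. For a pair $j<l$ and $k=k_{jl}$, let $n\hat s$ be the $k$-th smallest of the numbers $\max(R_i^j,R_i^l)$, and define
$$
\hat\rho_{jl}=\hat\rho_{jl}(k)=\min\{r\in[-1,1]:D_r(\hat s)\ge k/n\}. \tag{3.1}
$$
The set is non-empty because $D_1(\hat s)=\hat s\ge k/n$. Let $\hat\Sigma$ have these entries and unit diagonal.

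The following finite-sample expansion underlies all our upper bounds. We drop the pair index and put
$$
L=\log(n/k),\qquad \xi=\log\frac{k}{nU_{k:n}}.
$$
The law of $\xi$ depends only on $k$ and $n$.

**Proposition 3.1.** *Let $|\rho|\le\rho^*<1$. There is $K=K(\rho^*)$ such that, if $L\ge K$ and $1\le x\le k/24$, the following holds with probability at least $1-6e^{-x}$. We have $U_{k:n}\le2k/n$ and $|\xi|\le2\sqrt{6x/k}$, and, provided $b(U_{k:n})\le1$,*
$$
\Big|\frac{L(\hat\rho-\rho)}{1+\rho}-\xi\Big|\le(1+K\varepsilon_L)\,b(U_{k:n})+K\varepsilon_L\sqrt{x/k}. \tag{3.2}
$$

The proof is in Appendix A.1.

**Theorem 3.2 (Consistency).** *(i) For any intermediate sequences, $\hat\alpha_j\to\alpha_j$ and $\log(n/k_{jl})(\hat\rho_{jl}-\rho_{jl})\to0$ in probability.*

*(ii) Let all $k_{jl}=k$, all $|\rho_{jl}|\le\rho^*$, and $\bar b=\max_{j<l}b_{jl}(2k/n)\le1$. For $L$ and $x$ as in Proposition 3.1, and any $d$, with probability at least $1-3d^2e^{-x}$,*
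$$
\max_{j<l}|\hat\rho_{jl}-\rho_{jl}|\le K(\rho^*)\,\frac{\sqrt{x/k}+\bar b}{\log(n/k)}.
$$

*Proof.* The Hill estimator is consistent for every regularly varying tail [16]. The other claims follow from Proposition 3.1, with $x=\sqrt{k_{jl}}$ in (i) and a union bound in (ii). ∎

## 4. Asymptotic normality of the estimators

We use the same second order condition on the margins as [4], written for the quantile functions $Q_j(t)=F_j^{\leftarrow}(1-1/t)$. A function $Q$ is *second order regularly varying* with indices $(\gamma,\tau)$, $\tau\le0$, and auxiliary function $A$, if $A(t)\to0$ with eventually constant sign and
$$
\lim_{t\to\infty}\frac{Q(tx)/Q(t)-x^\gamma}{A(t)}=x^\gamma\,\frac{x^\tau-1}{\tau},\qquad x>0.
$$
The last fraction is read as $\log x$ when $\tau=0$.

**Theorem 4.1.** *Let $d\ge2$ and $\boldsymbol X\in\text{P-GT}(\boldsymbol\alpha,\boldsymbol\theta,\Sigma)$. Let $k_S$, $S\in\mathcal S$, be intermediate sequences, and assume the following.*

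*(a) Each $Q_j$ is second order regularly varying with indices $(1/\alpha_j,\tau_j)$ and auxiliary function $A_j$, and $\sqrt{k_j}A_j(n/k_j)\to\lambda_j\in\mathbb R$. Alternatively, $\overline F_j(t)=\theta_jt^{-\alpha_j}$ for large $t$, in which case we set $\lambda_j=\tau_j=0$.*

*(b) For all $j<l$, $\sqrt{k_{jl}}\;b_{jl}(k_{jl}^+/n)\to0$.*

*Then*
$$
\left(\Big(\sqrt{k_j}\,\frac{\hat\alpha_j-\alpha_j}{\alpha_j}\Big)_{j},\ \Big(\sqrt{k_{jl}}\,\log\frac n{k_{jl}}\cdot\frac{\hat\rho_{jl}-\rho_{jl}}{1+\rho_{jl}}\Big)_{j<l}\right)\xrightarrow{d}\mathcal N\big(\boldsymbol\mu,I_{d(d+1)/2}\big), \tag{4.1}
$$
*where $\mu_j=-\alpha_j\lambda_j/(1-\tau_j)$ and $\mu_{jl}=0$.*

The proof is in Appendix A.2. In P-GC condition (b) is empty, so every intermediate $k_{jl}$ is allowed. No relation between $\Sigma$ and $\boldsymbol\alpha$ is needed, and the sequences $k_S$ need not be comparable.

For comparison, the rate in [4, Theorem 4.3] is of order $\sqrt k$, where $k$ is the number of order statistics of the minimum. The hypotheses of that theorem force $k$ to be very small.

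**Proposition 4.2.** *Let $\boldsymbol X$ be bivariate P-GC with $0\ne\rho<\min(\sqrt{\alpha_1/\alpha_2},\sqrt{\alpha_2/\alpha_1})$. Suppose that $\overline G(t)=\mathbb P(\min(X^1,X^2)>t)$ is second order regularly varying with auxiliary function $A$. If $k$ is intermediate and non-decreasing and $\sqrt kA(n/k)=O(1)$, then $\liminf k/(\log n)^2<\infty$.*

*Proof.* By [4, Corollary 2.3], $\overline G(t)$ is asymptotic to a positive multiple of $t^{-\gamma}(\log t)^{-\kappa}$, where $\gamma>0$ and $\kappa=\rho\gamma/(2\sqrt{\alpha_1\alpha_2})\neq0$.

Suppose $k/(\log n)^2\to\infty$ and put $t_n=n/k$. Then $A(t_n)=o(1/\log t_n)$ and $t_{n+1}\le2t_n$. Since $|A|$ is regularly varying [9, Section 2.3], it follows that $A(t)=o(1/\log t)$. Therefore
$$
\log\overline G(e^{m+1})-\log\overline G(e^m)+\gamma=O(|A(e^m)|)=o(1/m).
$$
Summing gives $\log\overline G(e^m)+\gamma m=o(\log m)$, which contradicts $\kappa\ne0$. ∎

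The faster rate matters when estimating joint tail probabilities, because an error in $\rho$ is multiplied by the logarithm of the level.

**Corollary 4.3.** *In Theorem 4.1 let all $k_S=k$. Fix $\boldsymbol x>\boldsymbol0$ and let $t=t_n\to\infty$ with $\log(nt)=o(\sqrt k)$. With Weissman's marginal estimates [21], $\hat\pi_j=(k/n)(tx_j/X^j_{(k+1)})^{-\hat\alpha_j}$, we have*
$$
\frac{C_{\hat\Sigma}(\hat\pi_1,\dots,\hat\pi_d)}{\mathbb P(X^j>tx_j,\ j\in\mathbb I)}\xrightarrow{P}1 .
$$

*Proof.* Put $\pi_j=\overline F_j(tx_j)$. We have $n\overline F_j(X^j_{(k+1)})/k\to1$ and $(\hat\alpha_j-\alpha_j)\log(nt)\to0$ in probability. Definition 1.1(i) then gives $\hat\pi_j/\pi_j\to1$. So $z_j=\overline\Phi^{-1}(\pi_j)\asymp\sqrt{\log t}$ and $\hat z_j=\overline\Phi^{-1}(\hat\pi_j)=z_j+o_P(1/\sqrt{\log t})$. Also $\hat\Sigma-\Sigma=o_P(1/\log t)$. In particular, the numerator is well defined with probability tending to one.

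The numerator equals $\int_{\boldsymbol y>\boldsymbol z}\varphi_{\hat\Sigma}(\boldsymbol y+\hat{\boldsymbol z}-\boldsymbol z)\,d\boldsymbol y$. By Definition 1.1(ii), the denominator is asymptotic to $\int_{\boldsymbol y>\boldsymbol z}\varphi_\Sigma(\boldsymbol y)\,d\boldsymbol y\ge t^{-K}$. For fixed $M$, the ratio of the two integrands is $1+o_P(1)$ uniformly on $|\boldsymbol y|^2\le M\log t$. For large $M$, both integrals over the complement are $O_P(t^{-cM})$, which is negligible. ∎

## 5. Optimality of the estimators

Under the hypotheses of Theorem 4.1, neither the rates nor the covariance in (4.1) can be improved. In particular, Gaussian dependence gives no first order gain over the Hill estimator.

**Theorem 5.1 (Efficiency).** *Let $F_0\in\text{P-GC}(\boldsymbol\alpha,\boldsymbol\theta,\Sigma)$ have margins that are exactly Pareto for large arguments. Let all $k_S=k$ be intermediate and put $L=\log(n/k)$. For every $\boldsymbol h\in\mathbb R^{\mathcal S}$ and large $n$ there is $F_{n,\boldsymbol h}\in$ P-GT, with $F_{n,\boldsymbol0}=F_0$ and parameters*
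$$
\alpha_j(\boldsymbol h)=\alpha_j\Big(1+\frac{h_j}{\sqrt k}\Big),\qquad\rho_{jl}(\boldsymbol h)=\rho_{jl}+\frac{h_{jl}(1+\rho_{jl})}{\sqrt k\,L},
$$
*such that the following hold.*

*(i) The margins of $F_{n,\boldsymbol h}$ are exactly Pareto above their upper $k^+/n$-quantiles, and the sequence $F_{n,\boldsymbol h}$ satisfies (b).*

*(ii) For any estimator $T_n$, let $\Delta_n(\boldsymbol h)$ have components $\sqrt k(T_{n,j}-\alpha_j(\boldsymbol h))/\alpha_j$ and $\sqrt kL(T_{n,jl}-\rho_{jl}(\boldsymbol h))/(1+\rho_{jl})$. For every bounded continuous $\ell\ge0$ with convex symmetric sublevel sets,*
$$
\sup_{\mathcal H\text{ finite}}\ \liminf_{n\to\infty}\ \max_{\boldsymbol h\in\mathcal H}\ \mathbb E_{F_{n,\boldsymbol h}}\,\ell(\Delta_n(\boldsymbol h))\ \ge\ \mathbb E\,\ell(\mathcal N(0,I)).
$$

*(iii) For $T_n=(\hat{\boldsymbol\alpha},\hat\Sigma)$, we have $\Delta_n(\boldsymbol h)\xrightarrow{d}\mathcal N(0,I)$ under $F_{n,\boldsymbol h}$ for every $\boldsymbol h$. Hence this estimator attains the bound.*

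The proof is in Appendix A.3.

### 5.1. Choice of the threshold

Since correlations are estimated pair by pair, we now take $d=2$. Fix $\rho^*\in(0,1)$ and $B>0$. Let $\mathcal C(\beta)$ be the set of P-GT laws with $|\rho|\le\rho^*$ and $b(v)\le Bv^\beta$ for all $v\in(0,1]$. With $q=\log\log n$, put
$$
\psi_n(\beta)=\frac{n^{-\beta/(2\beta+1)}}{\log n},\qquad\tilde\psi_n(\beta)=q^{\beta/(2\beta+1)}\psi_n(\beta).
$$

Our data-driven estimator is a variant of Lepski's method [15]. For each power of two $k\in[\log n,\ n/(\log n)^3]$, let $J_k$ be the closed interval with centre $\hat\rho(k)$ and half-width $15\sqrt{q/k}/\log(n/k)$. Start from the normal scores rank correlation $\hat\rho_{\rm NS}$. Visit the intervals in order of decreasing $k$, each time replacing the current value by the nearest point of $J_k$. Call the final value $\tilde\rho$.

**Theorem 5.2.** *Let $\beta>0$ and $0<\beta_1<\beta_2$.*

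*(i) With $k=\lceil n^{2\beta/(2\beta+1)}\rceil$, we have $\hat\rho(k)-\rho=O_P(\psi_n(\beta))$ uniformly over $\mathcal C(\beta)$. Conversely, for some $c>0$,*
$$
\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{F\in\mathcal C(\beta)}\mathbb P_F\big(|T_n-\rho|>c\,\psi_n(\beta)\big)\ge\tfrac14 .
$$

*(ii) If $F\in$ P-GC, then $\mathbb P_F(\tilde\rho=\hat\rho_{\rm NS})\to1$, so $\tilde\rho$ is $\sqrt n$-consistent and efficient. Moreover, for some $K$,*
$$
\sup_{\beta\in[\beta_1,\beta_2]}\ \sup_{F\in\mathcal C(\beta)}\mathbb P_F\big(|\tilde\rho-\rho|>K\tilde\psi_n(\beta)\big)\to0 .
$$

*(iii) If $T_n$ is $\sqrt n$-consistent at one P-GC law with $|\rho|<\rho^*$, then for some $c>0$,*
$$
\sup_{\beta\in[\beta_1,\beta_2]}\ \sup_{F\in\mathcal C(\beta)}\mathbb P_F\big(|T_n-\rho|>c\,\tilde\psi_n(\beta)\big)\to1 .
$$

The proof is in Appendix A.4.

## 6. Conclusion

We close with three observations on scope.

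(i) The gain of the factor $\log(n/k)$ uses the Gaussian form of the joint tail including its slowly varying factor, as in Definition 1.1(ii). We do not claim it for models that specify only the tail order.

(ii) The limit in (4.1) has no nuisance parameters beyond $\boldsymbol\mu$. Asymptotic intervals are $\hat\rho_{jl}\pm z(1+\hat\rho_{jl})/(\sqrt k\log(n/k))$, with $z$ a normal quantile, and the errors for different pairs are asymptotically independent.

(iii) The constant 15 in $J_k$ was chosen for the proof and is not tuned. We have not studied finite-sample performance numerically.

## Appendix A. Proofs

### A.1. Proof of Proposition 3.1

Let $N(s)$ count the points in $(0,s]$ of a uniform sample of size $n$. By [22, Lemma 1], for $a,\epsilon\in(0,1]$,
$$
\mathbb P\Big(\sup_{a\le s\le1}\Big|\frac{N(s)}{ns}-1\Big|\ge\epsilon\Big)\le2e^{-na\epsilon^2/3}. \tag{A.1}
$$
Apply this to the sample $U_i^{jl}$ with $a=k/(2n)$ and $\epsilon=\sqrt{6x/k}\le1/2$. Outside an event of probability $2e^{-x}$ we get
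$$
(1+\epsilon)^{-1}\le nU_{k:n}/k\le(1-\epsilon)^{-1}.
$$
This gives the bounds on $U_{k:n}$ and $\xi$.

Let $W$ be the $k$-th smallest of the numbers $\max(V_i^j,V_i^l)$, so that $D(W)=U_{k:n}$. If $b(U_{k:n})\le1$, then $D_\rho(W)\in[k/(2en),\,2ek/n]$. For large $L$, Lemma 2.1(i) therefore gives $W\ge a':=e^{c'L}k/n$, for some $c'=c'(\rho^*)\in(0,1)$.

Let $N_j,N_l$ be the counting functions of the samples $V_i^j$ and $V_i^l$. Almost surely,
$$
\min(N_j(W),N_l(W))\le n\hat s\le\max(N_j(W),N_l(W)). \tag{A.2}
$$
Indeed, the $k$ observations with $\max(V_i^j,V_i^l)\le W$ have both ranks at most the right side. An observation with both ranks below the left side has $\max(V_i^j,V_i^l)<W$, and there are only $k-1$ of those.

Apply (A.1) to both margins with $a'$ and $\epsilon'=e^{-c'L/2}\sqrt{3x/k}$. Outside a further event of probability $4e^{-x}$, (A.2) gives $|\log(\hat s/W)|\le2\epsilon'$. By Lemma 2.1(ii),
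$$
y_0:=\log\frac{k/n}{D_\rho(\hat s)}=\xi+\log\frac{D(W)}{D_\rho(W)}+O(\epsilon').
$$
The middle term is at most $b(U_{k:n})$ in absolute value, so $|y_0|\le3$ for large $L$.

By Lemma 2.1(iii) and continuity, the equation $D_r(\hat s)=k/n$ has a root $r=\rho+y(1+\rho)/L$ with $|y|\le4$ and $y=y_0(1+O(\varepsilon_L))$. Since $D_r(\hat s)$ is strictly increasing in $r$, this root is $\hat\rho$. Finally, $\epsilon'\le K\varepsilon_L\sqrt{x/k}$, and (3.2) follows. ∎

### A.2. Proof of Theorem 4.1

Define $g_j(y)=(1+\log y)\mathbf 1\{y\le1\}$ and $g_{jl}(y)=\mathbf 1\{y\le1\}$. Put
$$
Z_{n,S}=k_S^{-1/2}\sum_{i=1}^n\big\{g_S(nU_i^S/k_S)-\mathbb E\,g_S(nU_i^S/k_S)\big\}.
$$
We show that component $S$ of (4.1) equals $\mu_S+Z_{n,S}+o_P(1)$. Fix $S$, drop it from the notation, and let $N$ be the counting function of the $U_i^S$.

For fixed $M$, Chebyshev's inequality on a finite grid and the monotonicity of $N$ give
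$$
\sup_{|t|\le M\sqrt k}|N((k+t)/n)-N(k/n)-t|=o_P(\sqrt k).
$$
Since $nU_{m:n}-k=O_P(\sqrt k)$ for $m=k,k+1$, it follows that
$$
k\log(nU_{m:n}/k)=k-N(k/n)+o_P(\sqrt k),\qquad m=k,\,k+1. \tag{A.3}
$$

*Pairs.* With probability tending to one, $U_{k:n}\le k^+/n$. Apply Proposition 3.1 with $x$ fixed and arbitrarily large, and use (b). The component equals $\sqrt k\,\xi+o_P(1)$, which is $Z_n+o_P(1)$ by (A.3).

*Singletons.* Under (a), the standard expansion of the Hill estimator [9, proof of Theorem 3.2.5] is
$$
\hat\alpha^{-1}=\frac1{\alpha k}\sum_{i=1}^k\log\frac{U_{k+1:n}}{U_{i:n}}+\frac{\lambda}{(1-\tau)\sqrt k}+o_P(k^{-1/2}).
$$
The sum equals $\int_0^{U_{k+1:n}}N(s)\,ds/s$. Split this integral at $k/n$. Between $k/n$ and $U_{k+1:n}$ we have $N=k+O_P(\sqrt k)$. By (A.3), the sum is therefore
$$
\sum_{i=1}^n\log_+\frac k{nU_i}+k-N(k/n)+o_P(\sqrt k)=k-\sqrt k\,Z_n+o_P(\sqrt k).
$$
Taking reciprocals gives the claim.

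*Joint limit.* We have $\int g_S^2=1$ and $\int g_S^4<\infty$. So each $Z_{n,S}$ has variance tending to one and satisfies Lyapunov's condition. The event $\mathcal A_S=\{U^S\le k_S/n\}$ is of the form $\mathcal A_S(s)$ with $s\to0$. For $S\ne T$, Hölder's inequality with exponents $(4,4,2)$ gives
$$
|\operatorname{Cov}(Z_{n,S},Z_{n,T})|\le K\left(\frac{\mathbb P(\mathcal A_S\cap\mathcal A_T)}{\sqrt{\mathbb P(\mathcal A_S)\mathbb P(\mathcal A_T)}}\right)^{1/2}+\frac{\sqrt{k_Sk_T}}n .
$$
This tends to zero by Lemma 2.2(ii). By the Cramér–Wold device, $\boldsymbol Z_n=(Z_{n,S})_{S\in\mathcal S}$ converges in law to $\mathcal N(0,I)$. ∎

### A.3. Proof of Theorem 5.1

Apply Lemma B.1(iii) below with
$$
v=\frac{k+2k^{2/3}}n,\qquad\delta_j=\frac{h_j}{\sqrt k},\qquad\delta_{jl}=\frac{h_{jl}\log(1/v)}{\sqrt k\,L},
$$
and $\delta$ of order $k^{-1/2}$. Let $F_{n,\boldsymbol h}$ be the law of $(F_{0,j}^{\leftarrow}(1-V^j))_{j}$, where $\boldsymbol V$ has the density $(1+\tilde f)p_\Sigma$ from that lemma.

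(i) When $\overline F_{0,j}(t)\le v$, the new marginal tail at $t$ is $v(\overline F_{0,j}(t)/v)^{1+\delta_j}$. This is Pareto with index $\alpha_j(\boldsymbol h)$. The survival copula of $F_{n,\boldsymbol h}$ is the copula of the vector $\boldsymbol V'$ in the lemma. Its margins of order two or more agree with those of $C_{\Sigma'}$ when all arguments are at most $v$. So $F_{n,\boldsymbol h}\in$ P-GT, with the stated parameters.

Fix a pair and let $D_{\rho_{jl}}(s_+)=(k+\frac32k^{2/3})/n$. By Lemma 2.1(ii), $G_j^{-1}(s_+)$ and $G_l^{-1}(s_+)$ are at most $a_{jl}$ for large $n$. Hence, for $s\le s_+$, the value $D_{jl}(s)$ is the Gaussian copula with correlation $\rho'_{jl}$ evaluated at $(G_j^{-1}(s),G_l^{-1}(s))$. By monotonicity and Lemma 2.1(ii),
$$
D_{jl}(s)=D_{\rho'_{jl}}(s)\,(1+O(\delta L^{-1/4})),\qquad s\le s_+ .
$$
Lemma 2.1(iii) then gives $D_{jl}(s_+)>k^+/n$. Thus $\sqrt k\,b_{jl}(k^+/n)=O(L^{-1/4})$.

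(ii) Work under $F_0$. We have $nv/k\to1$, and dilation is continuous in $L^2(0,\infty)$. So Lemma B.1(iii) gives
$$
\Big\|\tilde f-k^{-1/2}\sum_Sh_Sg_S(nU^S/k)\Big\|_2=o(n^{-1/2}),\qquad n\|\tilde f\|_3^3\to0 .
$$
Also $\mathbb E\tilde f=0$. With the covariances from Appendix A.2, this yields
$$
\sum_i\tilde f(\boldsymbol V_i)=\boldsymbol h^\top\boldsymbol Z_n+o_P(1),\qquad\sum_i\tilde f(\boldsymbol V_i)^2\xrightarrow{P}|\boldsymbol h|^2,\qquad\sum_i|\tilde f(\boldsymbol V_i)|^3\xrightarrow{P}0 .
$$
By Taylor's formula, the log-likelihood ratio is $\boldsymbol h^\top\boldsymbol Z_n-|\boldsymbol h|^2/2+o_P(1)$. The experiments are thus locally asymptotically normal with identity information, and $\Delta_n(\boldsymbol h)=\Delta_n(\boldsymbol0)-\boldsymbol h$. The local asymptotic minimax theorem [20, Theorem 3.11.5] bounds the risk in this situation from below by $\mathbb E\ell(\mathcal N(0,I))$, which is the claim.

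(iii) By Appendix A.2, our estimator has $\Delta_n(\boldsymbol0)=\boldsymbol Z_n+o_P(1)$ under $F_0$. Le Cam's third lemma gives $\Delta_n(\boldsymbol0)\xrightarrow{d}\mathcal N(\boldsymbol h,I)$ under $F_{n,\boldsymbol h}$. ∎

### A.4. Proof of Theorem 5.2

*Upper bounds.* The first claim in (i) follows directly from Proposition 3.1.

For (ii), apply that proposition with $x=2q$ to the $O(\log n)$ grid points. With probability $1-O(1/\log n)$, every grid point with $b(2k/n)\le1$ satisfies
$$
|\hat\rho(k)-\rho|\le\frac{14\sqrt{q/k}+3b(2k/n)}{\log(n/k)}. \tag{A.4}
$$
In P-GC, each $J_k$ then contains all points within $\sqrt{q/k}/\log(n/k)\ge\sqrt{(\log n)/n}$ of $\rho$. Since $\hat\rho_{\rm NS}-\rho=O_P(n^{-1/2})$ by [12], the starting value is never moved, with probability tending to one.

For $F\in\mathcal C(\beta)$, let $k^*$ be the largest grid point not exceeding $n(q/n)^{1/(2\beta+1)}$. By (A.4), $J_{k^*}$ lies inside $J=[\rho-K\tilde\psi_n(\beta),\,\rho+K\tilde\psi_n(\beta)]$, for a suitable $K$. Each $J_k$ with $k<k^*$ is within $3b(2k/n)/\log(n/k)\le K\tilde\psi_n(\beta)$ of $\rho$, so it meets $J$. Projecting a point of $J$ onto an interval that meets $J$ leaves it in $J$. Hence $\tilde\rho\in J$. All bounds are uniform in $\beta\in[\beta_1,\beta_2]$.

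*Alternatives.* Fix $F_0\in$ P-GC with $|\rho|<\rho^*$. Apply Lemma B.1(ii) with $\delta_{12}=\delta=c_0v^\beta$, where $c_0\le1/2$, and transform the margins by $F_{0,j}^{\leftarrow}$ as in Appendix A.3. We claim that the resulting law is in $\mathcal C(\beta)$ if $c_0$ is small enough.

For $s\le a_{12}$, its diagonal satisfies $D(s)=D_{\rho'}(s)$. Let $s>a_{12}$, so that $D(s)\ge v$. Each $s'=G_j^{-1}(s)$ is at least $a_{12}$ and equals $s(1+O(\delta))$. Since $\|f\|_2\le K\delta\sqrt v$ and $D_\rho(s')\ge v$, the Cauchy–Schwarz inequality shows that $(0,s']^2$ has mass $D_\rho(s')(1+O(\delta))$. By monotonicity and Lemma 2.1(ii), both $D(s)$ and $D_{\rho'}(s)$ equal $D_\rho(s)(1+O(\delta))$.

Thus $b$ vanishes on $(0,v)$ and is at most $K\delta$ everywhere. The claim follows for $c_0\le B/K$. We also have $\rho'-\rho=\delta(1+\rho)/\log(1/v)$, and eventually $\|f\|_2^2\le2\delta^2v$.

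*Lower bound in (i).* Take $v=n^{-1/(2\beta+1)}$. The chi-square divergence between the laws of the two samples is
$$
(1+\|f\|_2^2)^n-1\le e^{1/2}-1<1.
$$
Their total variation distance is therefore at most $1/2$. Since $\rho'-\rho\asymp\psi_n(\beta)$, the two-point testing bound gives the claim.

*Proof of (iii).* For $1\le m\le M=\lfloor(\beta_2-\beta_1)q^{-2}\log n\rfloor$, take
$$
\beta^{(m)}=\beta_1+\frac{mq^2}{\log n},\qquad v_m=(q/n)^{1/(2\beta^{(m)}+1)}.
$$
Let $f_m$, $\rho_m$ and $\Lambda_m$ be the corresponding perturbation, correlation and sample likelihood ratio. Then $n\|f_m\|_2^2\le q/2$.

For $m<m'$ we have $v_m/v_{m'}\le e^{-cq^2}$. So (B.1) gives
$$
n|\mathbb E f_mf_{m'}|\le Kq\big\{e^{-cq^2/2}+(\log n)^{-1/4}\big\}\to0
$$
uniformly. Since $\mathbb E\Lambda_m\Lambda_{m'}=(1+\mathbb Ef_mf_{m'})^n$,
$$
\mathbb E\Big(\frac1M\sum_m\Lambda_m\Big)^2\le\frac{\sqrt{\log n}}M+1+o(1)\to1 .
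$$
The average likelihood ratio has mean one, so it tends to one in $L^2$. Hence the mixture of the alternatives merges in total variation with the sample law under $F_0$.

The event $\{|T_n-\rho|\le\psi_n(\beta_2)/q\}$ has probability tending to one under $F_0$, because $\psi_n(\beta_2)/q\gg n^{-1/2}$. Its probability therefore tends to one under some alternative $m=m(n)$. On this event $|T_n-\rho_m|>c\,\tilde\psi_n(\beta^{(m)})$, because $\rho_m-\rho\asymp\tilde\psi_n(\beta^{(m)})\ge\psi_n(\beta_2)$. ∎

## Appendix B. Auxiliary result for Section 5

Fix a positive definite $\Sigma$. In this appendix, expectations, the norms $\|\cdot\|_\nu$ and the variables $U^S$ refer to the law $C_\Sigma$ on $(0,1)^d$. The functions $g_S$ are those of Appendix A.2.

Let $v$ and $\delta$ be small and positive, put $L=\log(1/v)$, and let $|\delta_S|\le\delta$ for $S\in\mathcal S$. Define $\Sigma'$ and thresholds $a_S$ by
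$$
\rho'_{jl}=\rho_{jl}+\delta_{jl}(1+\rho_{jl})/L,\qquad D_{\rho_{jl}}(a_{jl})=v,\qquad a_j=v\sqrt L .
$$
Put $\mathcal A_S=\mathcal A_S(a_S)$ and $\mathcal E=\bigcup_{S\in\mathcal S}\mathcal A_S$. Constants depend only on $\Sigma$.

**Lemma B.1.** *(i) There is a positive probability density $(1+f)p_\Sigma$ that equals $p_{\Sigma'}$ on $\mathcal E$ and satisfies*
$$
\Big\|f-\sum_{j<l}\delta_{jl}\mathbf 1_{\mathcal A_{jl}}\Big\|_\nu\le K\delta(\delta+L^{-1/4})\,v^{1/\nu},\qquad\nu=2,3. \tag{B.1}
$$
*Its marginal distribution functions satisfy $G_j(s)=s$ for $s\le a_j$, and $G_j(s)=s(1+O(\delta L^{-1/4}))$ for all $s$.*

*(ii) If $d=2$, then $f$ can be chosen so that, in addition, $G_j(s)=s$ for $s\le a_{12}$.*

*(iii) Let $\boldsymbol V'$ have the density in (i). Put $V^j=v(V'^j/v)^{1/(1+\delta_j)}$ if $V'^j\le v$, and $V^j=V'^j$ otherwise. Then $\boldsymbol V$ has a density $(1+\tilde f)p_\Sigma$, and for $\nu=2,3$ the norm $\|\tilde f-\sum_{S\in\mathcal S}\delta_Sg_S(U^S/v)\|_\nu$ obeys the bound in (B.1).*

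*Proof.* We use the coordinates $z_j=\overline\Phi^{-1}(V^j)$. Put $\Omega=\Sigma^{-1}$ and $\Gamma=\Sigma'-\Sigma$. The matrix $\Gamma$ has zero diagonal and norm $O(\delta/L)$, so
$$
y(\boldsymbol z):=\log\frac{\varphi_{\Sigma'}(\boldsymbol z)}{\varphi_\Sigma(\boldsymbol z)}=\tfrac12(\Omega\boldsymbol z)^\top\Gamma(\Omega\boldsymbol z)+O(\delta/L)+O(\delta^2|\boldsymbol z|^2/L^2).
$$

(i) Fix $S$ and let $u=\overline\Phi^{-1}(a_S)$, which is of order $\sqrt L$. Let $\boldsymbol1_S$ be the indicator vector of $S$, and set $\rho_S=0$ for a singleton. Put
$$
\boldsymbol z^S=\frac{u\,\Sigma\boldsymbol1_S}{1+\rho_S},\qquad\boldsymbol w=\boldsymbol z-\boldsymbol z^S .
$$
Then $\mathcal A_S=\{w_j\ge0,\ j\in S\}$ and
$$
\varphi_\Sigma(\boldsymbol z)=\varphi_\Sigma(\boldsymbol z^S)\exp\Big(-\frac u{1+\rho_S}\sum_{j\in S}w_j-\tfrac12\boldsymbol w^\top\Omega\boldsymbol w\Big).
$$
Mills' ratio and Lemma 2.1(i) give $\varphi_\Sigma(\boldsymbol z^S)\le Ku^{|S|}\mathbb P(\mathcal A_S)$. Integrating the last display yields
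$$
\mathbb E\big[e^{c|\boldsymbol w|^2}\mid\mathcal A_S\big]\le K. \tag{B.2}
$$

Let $\delta_S^\circ=\delta_S$ for a pair and $\delta_S^\circ=0$ for a singleton. The quantity $\frac12(\Omega\boldsymbol z^S)^\top\Gamma(\Omega\boldsymbol z^S)$ is zero for a singleton. For a pair it is $u^2\Gamma_{jl}/(1+\rho_{jl})^2=\delta_{jl}(1+O(\varepsilon_L))$. Hence, for all $\boldsymbol z$,
$$
|y(\boldsymbol z)-\delta_S^\circ|\le K\delta L^{-1/2}(1+|\boldsymbol w|^2). \tag{B.3}
$$
Together with (B.2), this gives
$$
\big\|(e^y-e^{\delta_S^\circ})\mathbf 1_{\mathcal A_S}\big\|_\nu\le K\delta L^{-1/2}\,\mathbb P(\mathcal A_S)^{1/\nu},\qquad\nu=1,2,3. \tag{B.4}
$$

Set $f=e^y-1$ on $\mathcal E$. Off $\mathcal E$, let $f$ be the constant that makes $\mathbb Ef=0$. By (B.4) with $\nu=1$, this constant is $O(\delta v)$. Each $\mathcal A_S$ has probability $v$ or $v\sqrt L$, and distinct sets overlap with probability at most $v^{1+c}$ by Lemma 2.2(i). Now (B.1) follows from (B.4) and $e^{\delta_S^\circ}-1=\delta_S^\circ+O((\delta_S^\circ)^2)$.

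Since $\mathcal A_j\subseteq\mathcal E$, we have $G_j(s)=s$ for $s\le a_j$. For $s\ge a_j$, the Cauchy–Schwarz inequality gives
$$
|G_j(s)/s-1|\le\|f\|_2/\sqrt s\le K\delta L^{-1/4}.
$$

(ii) Write $a=a_{12}$, $u=\overline\Phi^{-1}(a)$ and $u_1=\overline\Phi^{-1}(a_1)$. Then $u^2\sim(1+\rho)L$ and $u_1^2\sim2L$. Let $\omega_r(z)=\mathbb P(Z_2<u\mid Z_1=z)$ for a standard normal pair with correlation $r$.

Keep $f$ on $\mathcal E$. On the strip $\{u\le z_1<u_1,\ z_2<u\}$, set $1+f=\omega_{\rho'}(z_1)/\omega_\rho(z_1)$, and define $f$ symmetrically on the other strip. On $\{z_1<u,\ z_2<u\}$, set
$$
1+f=\frac{1-2a+D_{\rho'}(a)}{1-2a+D_\rho(a)}=1+O(\delta v).
$$
This defines a probability density whose margins are uniform on $(0,a]$.

It remains to bound $f$ on the strips. Since $2\rho_+^2<1+\rho$, we have $u-\rho z_1\ge c\sqrt L$ there, so $1-\omega_\rho(z_1)\le e^{-cL}$. By Hölder's inequality,
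$$
|f|\le2|\omega_{\rho'}(z_1)-\omega_\rho(z_1)|\le2e^{-cL(1-1/\nu)}\,\mathbb E\big[|e^y-1|^\nu\mathbf 1_{\mathcal A_{12}}\mid z_1\big]^{1/\nu}.
$$
The strips therefore contribute at most $Ke^{-cL/2}\delta v^{1/\nu}$ to the norm, and (B.1) still holds. The bound on $G_j$ follows from (B.1) as before.

(iii) Let $\mathcal B_m=\{V^m\le v\}$ and $e_m=\log(v/V^m)$. Off $\bigcup_m\mathcal B_m$ we have $\tilde f=f$. On this union $\boldsymbol V'\in\mathcal E$. With $\boldsymbol z'$ the normal coordinates of $\boldsymbol V'$, a change of variables gives
$$
\log(1+\tilde f)=\sum_m\mathbf 1_{\mathcal B_m}\{\log(1+\delta_m)-\delta_me_m\}+y(\boldsymbol z')-\tfrac12\big\{\boldsymbol z'^\top(\Omega-I)\boldsymbol z'-\boldsymbol z^\top(\Omega-I)\boldsymbol z\big\}. \tag{B.5}
$$

Let $\bar u=\overline\Phi^{-1}(v)$. The function $z\mapsto\log(v/\overline\Phi(z))$ is convex, vanishes at $\bar u$, and has slope at least $\bar u$ beyond that point. Its values at $z_m$ and $z'_m$ are $e_m$ and $(1+\delta_m)e_m$. So, on $\mathcal B_m$,
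$$
z_m-\bar u\le e_m/\bar u,\qquad|z_m'-z_m|\le\delta(z_m-\bar u).
$$

Fix $j$ and work on $\mathcal B_j$. Put $\boldsymbol w=\boldsymbol z-\bar u\Sigma\boldsymbol1_{\{j\}}$ and $R=1+e_j+|\boldsymbol w|^2$. The proofs of (B.2) and (B.3) apply with $v$ in place of $a_j$. Since $e_j$ is standard exponential given $\mathcal B_j$, we get $\mathbb E[e^{cR}\mid\mathcal B_j]\le K$. There are two cases.

- *No other $\mathcal B_m$ occurs.* Then $\boldsymbol z'-\boldsymbol z$ is supported on coordinate $j$, and $((\Omega-I)\boldsymbol z)_j=((\Omega-I)\boldsymbol w)_j$. The last term of (B.5) is $O(\delta w_j|\boldsymbol w|)$, which is both $O(\delta R)$ and $O(\delta L^{-1/2}R^2)$. By (B.3), $y(\boldsymbol z')=O(\delta L^{-1/2}R)$. The first term is $\delta_j(1-e_j)+O(\delta^2)$.
- *Some other $\mathcal B_m$ occurs.* Then $w_m\ge(1-\rho_{jm})\bar u$, so $L+|\boldsymbol z|^2\le KR$. Every term of (B.5) is $O(\delta R)$, and hence $O(\delta R^2/L)$.

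In both cases,
$$
|\log(1+\tilde f)|\le K\delta R,\qquad|\log(1+\tilde f)-\delta_j(1-e_j)|\le K\delta(\delta+L^{-1/2})R^2 .
$$
Since $1-e_j=g_j(U^j/v)$ on $\mathcal B_j$, exponentiating and using the moment bound on $R$ gives
$$
\big\|(\tilde f-\delta_jg_j(U^j/v))\mathbf 1_{\mathcal B_j}\big\|_\nu\le K\delta(\delta+L^{-1/2})\,v^{1/\nu}.
$$
For $S\ne j$, Hölder's inequality and Lemma 2.2(i) give $\|g_S(U^S/v)\mathbf 1_{\mathcal B_j}\|_\nu\le Kv^{(1+c)/\nu}$. Off $\bigcup_m\mathcal B_m$ the singleton terms vanish and (B.1) applies. Adding these bounds completes the proof. ∎
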